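# The Cost of Double-Dipping in Median Confidence Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fixed union of gaps between consecutive order statistics covers the median of a continuous distribution with probability equal to its binomial weight. Peña and Kim proposed choosing the gaps from the data while holding this weight at $1-\alpha$, and one of their regions breaks into several pieces. We ask what the pieces cost. If the density is positive and Lipschitz near the median, the shortest such region with at most $m$ pieces undercovers by an amount of exact order $\min(1,m^2/n)^{1/3}$, uniformly in $m$. It is therefore asymptotically valid if and only if $m=o(\sqrt n)$. We find the sharp constant for $m=1$, where it involves the variance of Chernoff's distribution, and for $1\ll m\ll\sqrt n$, where it is elementary. In both cases the coverage lost is $4/3$ times what the sign interval would lose if shortened by the same amount. We also analyze the two adaptive regions of Peña and Kim. The coverage of the first tends to about 88.5% at nominal level 95%. The second undercovers by an explicit multiple of $n^{-1/2}$, and its worst-case coverage is exactly $1-2\alpha$.

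## 1 Introduction and Motivation

The order statistics of a random sample cut the real line into gaps. For a continuous population, the index of the gap containing the median has a binomial distribution. This fact underlies the sign interval of Thompson [17], and it turns any union of gaps fixed in advance into a confidence region (CR) with known coverage. A user who has seen the data may be tempted to keep the short gaps and discard the long ones, leaving the total binomial weight unchanged. Reporting the shortest order-statistic interval for a median is one form of this practice.

We work in the nonparametric measurement error model of Peña and Kim [16]. The variables $X_1,\ldots,X_n$ are independent and identically distributed (IID) from $F(x-\Delta)$, where $F$ belongs to the class $\mathfrak F_{c,0}$ of continuous distributions with median zero. Gap $k$ is $[X_{(k)},X_{(k+1)})$, and its length is $D_k$. Gaps $0$ and $n$ are half-lines. The median $\Delta$ lies in gap $B=\#\{i:X_i\le\Delta\}$, and
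$$P\{B=k\}=b_k=\binom nk2^{-n}.$$
For an index set $K$, let $\Gamma[K]$ be the union of the corresponding gaps. Let $\rho(K)$ be the number of runs of consecutive integers in $K$, which is the number of pieces of $\Gamma[K]$. For any sequence $(x_k)$, write $x(K)=\sum_{k\in K}x_k$. Thus $\Gamma[K]$ has weight $b(K)$ and Lebesgue content $\nu(\Gamma[K])=D(K)$.

Throughout, $\alpha\in(0,1/2)$ is fixed, $\phi$ and $\Phi$ are the standard normal density and distribution functions, and $z=\Phi^{-1}(1-\alpha/2)$. Let $K_0=\{k_1,\ldots,k_2\}$ be the smallest interval with $k_1+k_2=n$ and $b(K_0)\ge1-\alpha$. In the labeling of [16], the sign interval is $\Gamma_3=\Gamma[K_0]$.

Peña and Kim showed that the best equivariant CR admits gaps in increasing order of $E(D_k)/b_k$ until the weight reaches $1-\alpha$, with the last gap randomized. Since $E(D_k)$ is unknown, they proposed two plug-in versions. Their $\Gamma_{12}$ replaces it by $D_k$, and their $\Gamma_{13}$ replaces it by
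$$\hat l(k)=\sum_{j=1}^{n-1}\pi_{kj}D_j,\qquad \pi_{kj}=\binom nk\Big(\frac jn\Big)^k\Big(1-\frac jn\Big)^{n-k}.\tag{1}$$
They call this reuse of the data double-dipping, and they observed by simulation that it can lower coverage. In one of their data examples, $\Gamma_{12}$ is the smallest of thirteen regions and consists of a long interval and several fragments. This suggests a question: *how do the coverage lost and the content saved depend on the number of pieces allowed?*

**Definition 1.** The *deficit* and the *saving* of a region $\Gamma$ are
$$\operatorname{def}(\Gamma)=1-\alpha-P\{\Delta\in\Gamma\},\qquad \operatorname{sav}(\Gamma)=E\{1-\nu(\Gamma)/\nu(\Gamma_3)\}.$$

**Definition 2.** Let $I=\{k:|k-n/2|\le\sqrt n\log n\}$, with $n$ large. The *shortest region with at most $m$ pieces* is $\hat\Gamma_m=\Gamma[\hat K]$, where $\hat K$ minimizes $D(K)$ over all $K\subset I$ with $\rho(K)\le m$ and $b(K)\ge1-\alpha$. Ties are broken in a fixed order.

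**Remark:** The gaps outside $I$ have total weight at most $2e^{-2\log^2n}$, by Hoeffding's inequality. The family $\hat\Gamma_m$ links the shortest order-statistic interval ($m=1$) to $\Gamma_{12}$, which solves the randomized version of the same problem with no restriction on the gaps. ∥

Our asymptotic results use one of the following conditions.

- **(C1)** Near $0$, $F$ has a Lipschitz density $f$, and $f(0)>0$.
- **(C2)** In addition to (C1), $f$ has a Lipschitz derivative near $0$, and $E|X_1|^\delta<\infty$ for some $\delta>0$.

The main result is that, under (C1) and uniformly in $m\ge 1$,
$$\operatorname{def}(\hat\Gamma_m)\asymp\min(1,m^2/n)^{1/3},$$
with sharp constants when $m=1$ and when $1\ll m\ll\sqrt n$. The constants do not depend on $F$.

Section 2 develops a coverage formula for data-selected gaps and applies it to $\Gamma_{12}$. Section 3 proves the main result, and Section 4 treats $\Gamma_{13}$. Section 5 reviews related work and the ideas we borrow. Section 6 evaluates the constants at the 95% level, and Section 7 concludes.

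## 2 Development of the Coverage Formula

### 2.1 The Gap That Contains the Median

All our regions are location and scale equivariant. We therefore take $\Delta=0$ and, under (C1), $f(0)=1$. Put $N=\sqrt n/2$ and $u_k=(k-n/2)/N$, so that $Nb_k-\phi(u_k)\to0$ uniformly in $k$. The letters $c,C$ denote positive constants that may change from line to line. A quantity is *negligible* if it tends to zero faster than every power of $1/n$. An event holds *with overwhelming probability* if its complement has negligible probability.

Let $\xi=(\xi_j)_{j\in I}$ be IID standard exponential variables, and let $D^*=(nD_j)_{j\in I}$. The first lemma says that, given $B=k$, the vector $D^*$ behaves like $\xi$ with its $k$th coordinate size-biased.

**Lemma 1.** *The following hold uniformly over $k\in I$ and measurable functions $g$ with values in $[0,1]$.*

*(a) Under (C1), up to a negligible additive term,*
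$$E[g(D^*)\mid B=k]=\{1+O(n^{-1/5})\}\,E[\xi_kg(\xi)].$$

*(b) Under (C2),*
$$E[g(D^*)\mid B=k]=E[\xi_k(1+\Lambda_k)g(\xi)]+O(n^{-1/2}\log^3n),$$
*where, with $\operatorname{sgn}(0)=0$,*
$$\Lambda_k=\sum_{j\in I}r_{kj}(1-\xi_j),\qquad r_{kj}=\frac{f'(0)(j-k)-(2k-n)\operatorname{sgn}(j-k)}{n}.$$

**Proof:** Given $B=k$, the positive and negative observations form independent IID samples. Reveal the endpoints of the gaps in $I$ by moving outward from $0$, first to the right and then to the left, and multiply distances by $n$. This produces $p=|I|+1$ steps. Gap $k$ consists of two steps, and every other gap of one. At position $x$ in gap $j$, the current step has conditional hazard rate
$$1+r=\frac{(n-j)f(x)}{n\{1-F(x)\}}\quad(x>0),\qquad 1+r=\frac{jf(x)}{nF(x)}\quad(x<0).\tag{2}$$

Let $\varepsilon_n=n^{-1/2}\log n$. For $|x|\le3\varepsilon_n$ we have $|r|\le C\varepsilon_n$. Redefine $r=0$ for $|x|>3\varepsilon_n$. Since $p\le2n\varepsilon_n+2$, the modified process stays in $[-3\varepsilon_n,3\varepsilon_n]$ with overwhelming probability. The modification is thus negligible in total variation.

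Let $P^0$ be the law of $p$ IID standard exponential steps. Under $P^0$, gap $k$ has a Gamma(2) length, so $E^0g=E[\xi_kg(\xi)]$. The modified law has density $L=\prod\ell$ with respect to $P^0$, where a step of length $\zeta$ contributes
$$\ell=\{1+r(\zeta)\}\exp\Big\{-\int_0^\zeta r\Big\}.$$
Each factor has conditional mean one, and $|\log\ell|\le C\varepsilon_n(1+\zeta)$. For $1\le|q|\le n^{1/4}$ and large $n$, Taylor's formula gives
$$|\ell^q-1-q(\ell-1)|\le Cq^2\varepsilon_n^2(1+\zeta)^2e^{\zeta/2}.$$
Hence $E^0L^q\le\exp(Cpq^2\varepsilon_n^2)$. Taking $q=\pm n^{0.22}$ in Markov's inequality shows that $|\log L|\le n^{-1/5}$ with overwhelming $P^0$-probability. The exceptional event contributes negligibly to $E^0(Lg)$, by the Cauchy–Schwarz inequality. This proves (a).

For (b), note that $r(\zeta)-\int_0^\zeta r$ has conditional mean zero and variance $E^0\int_0^\zeta r^2$. Moreover,
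$$\log L=\sum\Big\{r(\zeta)-\int_0^\zeta r\Big\}+O(p\varepsilon_n^2).\tag{3}$$
The nonnegative variable $L-1-\log L$ therefore has mean $O(p\varepsilon_n^2)=O(n^{-1/2}\log^3n)$.

With overwhelming $P^0$-probability, $|nx-(j-k)|\le n^{1/4}\log^2n$ throughout gap $j$, for every $j\in I$. On this event, expanding (2) gives $r=r_{kj}+O(n^{-3/4}\log^2n)$ for $j\ne k$. The sum in (3) thus differs from $\Lambda_k$ by a martingale with variance $O(pn^{-3/2}\log^4n+\varepsilon_n^2)$. It follows that $E^0|L-1-\Lambda_k|=O(n^{-1/2}\log^3n)$. ∥

### 2.2 Unrestricted Selection of Gaps

Size-biasing makes the median more likely to lie in the long gaps, which are the ones a short region discards. For $\Gamma_{12}$ this effect persists in the limit.

**Theorem 2.** *Assume (C1), and let $\lambda>0$ solve $\int\phi(u)e^{-\lambda\phi(u)}du=\alpha$. Then*
$$\operatorname{def}(\Gamma_{12})\longrightarrow\lambda\int\phi(u)^2e^{-\lambda\phi(u)}du>0.$$

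**Proof:** There is a random threshold $\hat\lambda$ such that gap $j$ is admitted if $nD_j<\hat\lambda Nb_j$ and omitted if $nD_j>\hat\lambda Nb_j$. For fixed $x>0$, the sum $\sum_{j\in I}b_j\mathbf 1\{\xi_j>xNb_j\}$ has variance $O(1/N)$. Its mean tends to $\int\phi e^{-x\phi}$, which is strictly decreasing in $x$. By Lemma 1(a), $\hat\lambda\to\lambda$ in probability given $B=k$, uniformly in $k\in I$.

If $u_k\to u$, the same lemma shows that the conditional probability of omitting gap $k$ tends to the Gamma(2) tail probability $\{1+\lambda\phi(u)\}e^{-\lambda\phi(u)}$. Averaging over $B$ and subtracting $\alpha$ gives the result. ∥

## 3 Shortest CRs with at Most $m$ Pieces

Let $W$ be two-sided standard Brownian motion. The location of the maximum of $W(u)-u^2$ has Chernoff's distribution, whose variance is $\sigma^2\approx0.2636$ [9]. We use Groeneboom's identity ([8]; see also [13, eq. (1.7)])
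$$E\max_u\{W(u)-u^2\}=3\sigma^2.\tag{4}$$

**Theorem 3.** *Assume (C1).*

*(i) There are constants $0<c<C$, depending only on $\alpha$, such that for all large $n$ and all $m\ge1$,*
$$c\min(1,m^2/n)^{1/3}\le\operatorname{def}(\hat\Gamma_m)\le C\min(1,m^2/n)^{1/3}.$$

*(ii) For one piece,*
$$\operatorname{def}(\hat\Gamma_1)\sim2^{10/3}\sigma^2\phi(z)\,(zn)^{-1/3}.$$

*(iii) If $m\to\infty$ and $m=o(\sqrt n)$, then*
$$\operatorname{def}(\hat\Gamma_m)\sim\phi(z)\Big(\frac{32\pi^2m^2}{3zn}\Big)^{1/3}.$$

*(iv) In cases (ii) and (iii), $\operatorname{def}(\hat\Gamma_m)\sim\frac43\cdot2z\phi(z)\operatorname{sav}(\hat\Gamma_m)$.*

To interpret (iv), remove a fraction $x$ of the gaps of $\Gamma_3$, equally from its two ends, where $n^{-1/2}\ll x\ll1$. The resulting deficit is asymptotic to $2z\phi(z)x$. Selecting gaps from the data therefore costs one third more coverage than obtaining the same saving by lowering the level of the sign interval.

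We prove the theorem by expressing the deficit as the derivative of an optimal value and then computing that value.

### 3.1 Reduction to an Optimization Problem

Put $b^*=b_{k_1}\sim\phi(z)/N$, $\beta_k=b_k/b^*$, $d_k=|\beta_k-1|$ and $\kappa=z/N$. The $\beta_k$ are bounded, and $\beta_k\ge1$ exactly on $K_0$. Let $j(k)$ be the distance from $k$ to $\{k_1,k_2\}$. From $b_{k+1}/b_k=(n-k)/(k+1)$ we obtain
$$d_k=\kappa j(k)\{1+o(1)\}\ \text{ uniformly for } j(k)=o(N),\qquad d_k\ge c\min\{1,j(k)/N\}\ \text{ for all }k.\tag{5}$$
Three scales will be used:
$$a=m^{2/3}\kappa^{-1/3},\qquad w=m^{1/3}\kappa^{-2/3},\qquad h_0=(m\kappa)^{-1/3}.$$
They satisfy $a=mh_0=w/h_0$, $\kappa w=1/h_0$ and $w=mh_0^2$. Measured in mean gap lengths, $a$ will be the order of the total gain, $h_0$ the gain per piece, and $w$ the width of the zone where selection matters.

Let $\chi_k=-1$ on $K_0$ and $\chi_k=1$ elsewhere. Fix $t_0>0$ with $t_0\beta_k\le1/2$ for all $k$ and all large $n$. For $|t|\le t_0$ and $K\subset I$, write $S=K\triangle K_0$ and define
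$$y_k=-d_k+\chi_k(1+t\beta_k)(1-\xi_k),\qquad H_t(K)=y(S),\qquad Z(K)=\sum_{k\in S}\chi_k\beta_k(1-\xi_k).$$
Counting boundary points shows that $|\rho(S)-\rho(K)|\le1$. Since $-d_k=\chi_k(\beta_k-1)$, we have
$$H_0(K)=\xi(K_0)-\xi(K)+\beta(K)-\beta(K_0),\qquad H_t=H_0+tZ,\qquad Z(K)=H_0(K)+\sum_{k\in S}d_k\xi_k.\tag{6}$$

Let $\mathcal K_m$ consist of the sets $K\subset I$ with $\rho(K)\le m$ and $0\le b(K)-(1-\alpha)\le2\max_kb_k$. It contains $K_0$. It also contains $\hat K$, because deleting an end of a run does not increase $\rho$. On $\mathcal K_m$ we have $|\beta(K)-\beta(K_0)|\le C$. Set
$$G_t=\max_{K\in\mathcal K_m}H_t(K).$$
This is nonnegative and nondecreasing in $m$. In expressions involving $\xi$, the set $\hat K$ is computed from $\xi$ in place of $D$. By (6),
$$G_0-C\le H_0(\hat K)\le G_0,\qquad Z(\hat K)\ge G_0-C,\qquad tZ(\hat K)\le G_t-G_0+C.\tag{7}$$

**Lemma 4.** *Under (C1), uniformly in $m\ge1$,*
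$$\operatorname{def}(\hat\Gamma_m)=b^*\big[EZ(\hat K)+o\{\min(a,N)\}\big],\qquad \operatorname{sav}(\hat\Gamma_m)=\{1+o(1)\}\frac{EG_0+O(1)}{2zN}.$$

**Proof:** Let $\hat S=\hat K\triangle K_0$. The coverage probability is
$$b(K_0)+\sum_{k\in I}\chi_kb_kP\{k\in\hat S\mid B=k\}.$$
We have $b(K_0)=1-\alpha+O(b^*)$ and $\sum_{\hat S}\chi_k\beta_k=O(1)$. Lemma 1(a) therefore gives
$$\operatorname{def}(\hat\Gamma_m)/b^*=EZ(\hat K)+O(1)+O(n^{-1/5})\,E\sum_{k\in\hat S}\beta_k\xi_k.\tag{8}$$
The last expectation is at most $\beta(I)=O(N)$.

We need a second bound on it. By Bernstein's inequality, with overwhelming probability every interval $J\subset I$ satisfies $|\sum_J\chi_k(1-\xi_k)|\le|J|^{1/2}\log^2n$. On this event, (5), (7) and the Cauchy–Schwarz inequality give
$$\frac{c|\hat S|^2}{N\log n}\le C+d(\hat S)\le C+\{(m+1)|\hat S|\}^{1/2}\log^2n.$$
Thus $|\hat S|\le Cw\log^2n$, and the last expectation in (8) is $O(w\log^4n)$. Since $w/a=h_0\le Cn^{1/6}$, the first assertion follows.

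For the second, apply Lemma 1(a) to $g=1-\xi(\hat K)/\xi(K_0)\in[0,1]$ and average over $B$. With overwhelming probability, $\sum_Ib_k\xi_k=1+o(1)$ and $\xi(K_0)=2zN\{1+o(1)\}$. Finally, $\xi(K_0)-\xi(\hat K)=G_0+O(1)$ by (6) and (7). ∥

### 3.2 For One Piece

**Lemma 5.** *If $m=1$ and $|t|\le t_0$, then $EG_t/a\to3\cdot2^{2/3}\sigma^2(1+t)^{4/3}$.*

**Proof:** Here $a^2=w$. Write $K=\{k_1+i,\ldots,k_2+j\}$. The sets $K$ and $K_0$ overlap, since each has weight greater than $1/2$. Hence $H_t(K)=Y_1(i)+Y_2(j)$, where $Y_1$ and $Y_2$ are the two-sided partial sums of the $y_k$ started at the ends of $K_0$.

Let $Y$ be either walk. By (5), $EY(i)\le-2ca|i|/w$ for $|i|\ge w$. Doob's inequality with fourth moments gives, for $x\ge0$ and integers $l\ge0$,
$$P\Big\{\max_{2^lw\le|i|<2^{l+1}w}Y(i)>(x-c2^l)a\Big\}\le\frac{C4^l}{(x+2^l)^4}.$$
It also gives $P\{\max_{|i|<w}Y(i)>xa\}\le Cx^{-4}$. Summing yields $P\{\max Y>xa\}\le Cx^{-2}$ for $x\ge1$, so $G_t/a$ is uniformly integrable. Since $G_t\geq 0$, the case $x=0$ then shows that the maximizing $i$ and $j$ are $O_P(w)$.

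For $i,j=O(w)$, membership in $\mathcal K_1$ forces $j-i=o(w)$. Conversely, each $i=O(w)$ has such a feasible $j$. By (5) and Donsker's theorem, the processes $Y_1(\lfloor wu\rfloor)/a$ and $Y_2(\lfloor wu\rfloor)/a$ converge jointly on compact sets to independent copies of $(1+t)W(u)-u^2/2$. Therefore
$$G_t/a\ \Rightarrow\ \max_u\{\sqrt2(1+t)W(u)-u^2\}\overset d=2^{2/3}(1+t)^{4/3}\max_u\{W(u)-u^2\}.$$
Now apply (4). ∥

### 3.3 For Many Pieces

For large $m$ we replace the limit on the number of runs by a charge $h$ per run. The penalized optimum equals the total overflow of a reservoir of capacity $h$, and this allows us to compute it.

**Lemma 6.** *Let $y_k=-\mu_k+s_k(1-\xi_k)$, $k=1,\ldots,p$, where $\mu_k>0$, the $s_k$ are real, and the $\xi_k$ are IID standard exponential. For $h>0$, put*
$$\Pi(h)=\max_{S\subset\{1,\ldots,p\}}\{y(S)-h\rho(S)\}.$$

*(a) If $\theta_k>0$ is monotone in $k$ and $Ee^{\theta_ky_k}\le1$, then*
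$$E\Pi(h)\le2h+\sum_k\frac{\mu_k}{e^{\theta_kh}-1}.$$

*(b) Suppose that $h\to\infty$, $p/h^2\to\infty$ and $\max_k|s_k^2-s^2|\to0$ for some $s>0$. Suppose also that the numbers $h\mu_k$ are monotone in $k$ and lie in a fixed compact subset of $(0,\infty)$. Then*
$$\Pi(h)=\sum_k\frac{\mu_k}{e^{2\mu_kh/s^2}-1}+o_P(p/h).$$

**Proof:** Let $\Pi_k$ and $\Pi_k'$ be the maxima over $S\subset\{1,\ldots,k\}$ of $y(S)-h\rho(S)$ and of $y(S)-h\rho(S\cup\{k+1\})$, respectively. Then $\Pi_0=0$, $\Pi_0'=-h$, and
$$\Pi_k=\max(\Pi_{k-1},\Pi'_{k-1}+y_k),\qquad \Pi'_k=\max(\Pi_{k-1}-h,\Pi'_{k-1}+y_k).$$
The level $Q_k=\Pi_k'-\Pi_k+h$ therefore satisfies $Q_0=0$ and $Q_k=\min\{h,(Q_{k-1}+y_k)^+\}$. Define the overflow $A_k=(Q_{k-1}+y_k-h)^+$ and the shortfall $A_k'=(Q_{k-1}+y_k)^-$. Then
$$\Pi(h)=\sum_kA_k,\qquad Q_p=\sum_k(y_k-A_k+A_k').\tag{9}$$

For a monotone positive sequence $\theta_k$, define the convex functions
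$$g_k(x)=\frac{e^{\theta_kx}-1-\theta_kx}{\theta_k(e^{\theta_kh}-1)}.$$
They satisfy $g_k(0)=g_k'(0)=0$ and $g_k'(h)=1$. Consequently,
$$R_k:=g_k(Q_{k-1}+y_k)-g_k(Q_k)\ge A_k.$$
For $0\le x\le h$, the ratio $(e^{\theta x}-1)/(e^{\theta h}-1)$ decreases in $\theta$. Hence $\sum_k\sup_{[0,h]}|g_{k+1}-g_k|=|g_p(h)-g_1(h)|\le h$. Summation by parts gives $|\sum_k\{g_k(Q_k)-g_k(Q_{k-1})\}|\le2h$. Computing the mean of $g_k(Q_{k-1}+y_k)-g_k(Q_{k-1})$, we conclude that
$$\bigg|\sum_kER_k-\sum_k\frac{\mu_k+\theta_k^{-1}(Ee^{\theta_ky_k}-1)\,Ee^{\theta_kQ_{k-1}}}{e^{\theta_kh}-1}\bigg|\le2h.\tag{10}$$
This proves (a).

For (b), take $\theta_k=2\mu_k/s^2$. As $\theta\to0$,
$$\log Ee^{\theta y_k}=-\theta\mu_k+\theta^2s_k^2/2+O(\theta^3),\tag{11}$$
so $Ee^{\theta_ky_k}-1=o(h^{-2})$. By (10), $\sum ER_k$ equals the sum in (b) up to $o(p/h)$. In particular, $\sum EA_k=O(p/h)$, and then (9) gives $\sum EA_k'=O(p/h)$.

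We have $A_k+A_k'\le|y_k|$, and Taylor's formula gives
$$0\le R_k-A_k\le Ch^{-1}(A_k+A_k')^2e^{C|y_k|/h}.$$
Splitting according to whether $|y_k|\le\sqrt h$, we obtain
$$\sum_kE(R_k-A_k)\le Ch^{-1/2}\sum_kE(A_k+A_k')+o(p/h)=o(p/h).$$
This determines $E\Pi(h)$. Since $\Pi(h)$ is 1-Lipschitz in each $y_k$, the Efron–Stein inequality gives $\operatorname{Var}\Pi(h)\le\sum s_k^2=o(p^2/h^2)$. ∥

**Lemma 7.** *If $m\to\infty$, $m=o(N)$ and $|t|\le t_0$, then $EG_t/a\to\frac32(\pi^2/3)^{1/3}(1+t)^{4/3}$.*

**Proof:** Put $s=1+t$ and $\eta_*=(\pi^2s^4/3)^{1/3}$. We must show that the limit is $3\eta_*/2$. Note that $h_0\to\infty$, that $(1+t\beta_k)^2=s^2+O(d_k)$, and that
$$\int_0^\infty\frac{u\,du}{e^{2\eta u/s^2}-1}=\frac{\pi^2s^4}{24\eta^2}.\tag{12}$$
Remove $k_1$ and $k_2$ from $I$ and cut also at $n/2$. This leaves four stretches, two inside $K_0$ and two outside. On each of them, $d_k$ is positive and monotone.

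*Upper bound.* Take $h=\eta_*h_0$, so that $a\asymp N/h^2$. Outside $K_0$ we have $y_k\le2\beta_k$. By Hoeffding's inequality, the indices with $|u_k|>\sqrt h$ contribute at most $CNe^{-h/2}=o(a)$ to $H_t$. Delete them from the stretches. For $K\in\mathcal K_m$, the parts of $S$ in the four stretches have at most $m+4$ runs in total. Thus
$$EG_t\le h(m+4)+\sum_{\text{stretches}}E\Pi(h)+o(a).$$

Fix $\varepsilon\in(0,1)$ and set $\theta_k=2(1-\varepsilon)s^{-2}\min(d_k,\delta)$. For small fixed $\delta>0$, (11) gives $Ee^{\theta_ky_k}\le1$, as one checks separately for $d_k\le\sqrt\delta$ and $d_k>\sqrt\delta$. Apply Lemma 6(a). The indices with $d_k>\delta$ contribute $O(N\sqrt h\,e^{-ch})=o(a)$. For the others, put $u=j(k)/w$. By (5), (12) and dominated convergence, their contribution on each stretch is
$$a\Big\{\frac{\pi^2s^4}{24(1-\varepsilon)^2\eta_*^2}+o(1)\Big\}.$$
Letting $\varepsilon\downarrow0$ gives
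$$\limsup EG_t/a\le\eta_*+\frac{\pi^2s^4}{6\eta_*^2}=\frac32\eta_*.$$

*Lower bound.* Fix $\varepsilon\in(0,1)$. In each stretch, let $J$ be the set of indices with $\varepsilon w\le j(k)\le w/\varepsilon$. On $J$ we have $h_0d_k=j(k)/w+o(1)$, and $|J|/h_0^2\asymp m\to\infty$. For $|\lambda|<\varepsilon$ and $\eta>0$, Lemma 6(b) gives
$$\max_{S\subset J}\Big\{\frac{y(S)}a-\lambda\frac{|S|}w-\eta\frac{\rho(S)}m\Big\}\ \overset P\longrightarrow\ \Psi(\lambda,\eta):=\int_{\varepsilon+\lambda}^{1/\varepsilon+\lambda}\frac{u\,du}{e^{2\eta u/s^2}-1}.$$
The left side is convex in $(\lambda,\eta)$, and $\Psi$ is differentiable. Its subgradients, being bounded by difference quotients, therefore converge in probability to the gradient of $\Psi$. So a maximizer $S_J$ at $(0,\eta_*)$ satisfies, in probability,
$$|S_J|/w\to-\partial_\lambda\Psi,\qquad \rho(S_J)/m\to-\partial_\eta\Psi,\qquad y(S_J)/a\to\Psi-\eta_*\partial_\eta\Psi.$$
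The limits are evaluated at $(0,\eta_*)$ and are the same for all four stretches. Comparison with (12) and its derivative in $\eta$ shows that $-4\partial_\eta\Psi<1$. It also shows that $4(\Psi-\eta_*\partial_\eta\Psi)\to3\eta_*/2$ as $\varepsilon\downarrow0$.

Let $S$ be the union of the four sets $S_J$, and let $K=K_0\triangle S$. Two of these sets add indices to $K_0$ and two remove indices. Their sizes agree up to $o_P(w)$, and $\beta_k=1+o(1)$ on them. Hence $\beta(K)-\beta(K_0)=o_P(w)$.

We can now bring $b(K)$ into the range required by $\mathcal K_m$ by moving the boundary at $k_2$ through $o_P(w)$ indices. With probability tending to one, these lie in the untouched zone $j(k)<\varepsilon w$, and the resulting set has at most $m$ runs. By Kolmogorov's maximal inequality, the move changes $H_t$ by $o_P(w/h_0)+O_P(\sqrt w)=o_P(a)$. Since $G_t\ge0$,
$$\liminf EG_t/a\ge4(\Psi-\eta_*\partial_\eta\Psi).$$
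Let $\varepsilon\downarrow0$. ∥

The lemmas combine to give the main result.

**Proof of Theorem 3:** In cases (ii) and (iii), $EG_t/a\to\gamma(1+t)^{4/3}$, with $\gamma=3\cdot2^{2/3}\sigma^2$ and $\gamma=\frac32(\pi^2/3)^{1/3}$, respectively. Take expectations in the last inequality of (7), let $n\to\infty$, and then let $t\to0$ from each side. This gives $EZ(\hat K)/a\to\frac43\gamma$. Since
$$b^*a\sim\phi(z)\{4m^2/(zn)\}^{1/3},$$
Lemma 4 yields (ii), (iii) and (iv).

For (i), Lemma 7 holds along every sequence with $m\to\infty$ and $m/N\to0$. There are therefore $m_0$ and $\delta>0$ such that $EG_0\ge ca$ and $EG_{t_0}\le Ca$ whenever $m_0\le m\le\delta N$. By monotonicity in $m$ and Lemma 5, both bounds extend to $m<m_0$ for large $n$. Monotonicity also gives $EG_0\ge cN$ for $m>\delta N$.

By (7), $EZ(\hat K)\asymp a$ for $m\le\delta N$, and $EZ(\hat K)\ge cN$ for larger $m$. Lemma 4 and the trivial bound $\operatorname{def}\le1$ now give (i). The constants depend only on $\alpha$, because $G_t$ does not involve $F$. ∥

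**Remark:** For $m=1$, the restriction to $I$ is immaterial. An interval of weight at least $1-\alpha$ that leaves $I$ contains at least $|I|/2-1$ of its gaps, so it is longer than $\Gamma_3$ with overwhelming probability. Part (ii) thus applies to the shortest of all order-statistic intervals with nominal level at least $1-\alpha$. ∥

## 4 The Data-Adaptive CR with Smoothed Spacings

The estimator (1) averages over a number of gaps of order $\sqrt n$. Peña and Kim left open the possibility that $\Gamma_{13}$ is disconnected. It is in fact an interval, and its deficit is of smaller order than that of $\hat\Gamma_1$.

**Theorem 8.** *(i) Let $n\ge3$. For every $F\in\mathfrak F_{c,0}$, the region $\Gamma_{13}$ is almost surely an interval and has coverage at least $1-2\alpha$. If $P\{B<n/2\}\ge\alpha$, its infimum coverage equals $1-2\alpha$, even over symmetric $F$.*

*(ii) Under (C2),*
$$\sqrt n\,\operatorname{def}(\Gamma_{13})\longrightarrow\frac{2\phi(z)}z\Big[\phi(0)-\phi(2z)+z\{\Phi(2z)-\tfrac12\}\Big].$$

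**Proof:** (i) Gaps are admitted in increasing order of
$$q(k)=\hat l(k)/b_k=2^n\sum_{j=1}^{n-1}(1-j/n)^n\{j/(n-j)\}^kD_j.$$
This function is convex in $k$. A tie between two of its values is a nontrivial linear equation in the order statistics, so it has probability zero. Hence the admitted gaps form an interval, and the randomized gap is at one end.

Divide $(0,1)$ into consecutive cells of lengths $b_0,\ldots,b_n$, and let $k(v)$ be the index of the cell containing $v$. There is a data-dependent $\omega\in[0,\alpha]$ such that each gap is admitted with probability equal to the fraction of its cell lying in $(\omega,\omega+1-\alpha)$. Given the data, draw $V$ uniformly from cell $B$. Then $V$ is uniform on $(0,1)$, and
$$P\{0\in\Gamma_{13}\}=P\{\omega<V<\omega+1-\alpha\}\ge P\{\alpha<V<1-\alpha\}=1-2\alpha.\tag{13}$$

For sharpness, let $X_i=\pm(1-U_i^M)$, with independent fair signs and standard uniform $U_i$, and let $M\to\infty$. One spacing then dominates all the others. It is $D_B$ if $0<B<n$, it is $D_1$ if $B=0$, and it is $D_{n-1}$ if $B=n$. With probability tending to one, $q$ is therefore decreasing when $B<n/2$ and increasing when $B>n/2$. These cases give $\omega=\alpha$ and $\omega=0$, respectively. Since $P\{B<n/2\}\ge\alpha$, the inequality in (13) becomes an equality in the limit.

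(ii) For $0<v<\alpha$, write $k=k(v)$, $k'=k(v+1-\alpha)$ and $\tau=b_k/b_{k'}$. Up to null sets, $\{\omega>v\}$ is the event
$$\mathcal E_v=\{q(k)>q(k')\}=\{\hat l(k)>\tau\hat l(k')\}.$$
The equality in (13) thus gives
$$\operatorname{def}(\Gamma_{13})=\int_0^\alpha\big[P(\mathcal E_v\mid B=k)-P(\mathcal E_v\mid B=k')\big]\,dv.\tag{14}$$

*Localization.* At a cost of $O(1/n)$, restrict to $1/n<v<\alpha-1/n$. Then $u_k,u_{k'}=O(\sqrt{\log n})$. Stirling's formula and Pinsker's inequality give
$$\pi_{kj}\le CN^{-1}e^{-(u_k-u_j)^2/2},$$
and $N\pi_{kj}\sim\phi(u_k-u_j)$ for bounded $u_k,u_j$. Comparison with the beta integral gives $\sum_j\pi_{kj}=1+O(1/N)$.

By the moment condition, the sample range is at most a fixed power of $n$, outside an event of probability $O(n^{-2})$. That event contributes $O(n^{-2})$ to (14). Off it, the terms with $j\notin I$ contribute less than $n^{-3}$ to $n\hat l(k)$ and $n\hat l(k')$.

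The ratio $\tau$ is nondecreasing in $v$. By (5), as $x=v-\alpha/2\to0$,
$$\tau-1=\{2z/\phi(z)+o(1)\}x+O(1/N).\tag{15}$$
With overwhelming probability, $\sum_I\pi_{kj}\xi_j$ and $\sum_I\pi_{k'j}\xi_j$ are within $n^{-1/4}\log n$ of $1$. For $|x|>n^{-1/4}\log^2n$, the sign of $x$ then decides whether $\mathcal E_v$ occurs. By Lemma 1(a), we may restrict (14) to $|x|\le n^{-1/4}\log^2n$. All estimates below are uniform on this range.

*A local limit theorem.* Put $c_j=\pi_{kj}-\tau\pi_{k'j}$ and $T=\sum_Ic_j\xi_j$. Then $\max|c_j|=O(1/N)$ and $\sum|c_j|=O(1)$. If $u_j\to u$, then
$$Nc_j\to\psi(u):=\phi(u+z)-\phi(u-z).$$
Thus $T$ has mean $\mu=1-\tau+O(1/N)$ and variance $\varsigma^2\sim N^{-1}\int\psi^2$.

Its characteristic function $\prod_j(1-\mathrm ic_j\theta)^{-1}$ has modulus at most $(1+c\theta^2/N^2)^{-cN}$. For $|\theta|\le N^{2/3}$, it differs from the normal characteristic function with the same mean and variance by at most $CN^{-2}|\theta|^3e^{-c\theta^2/N}$. By Fourier inversion, the density $p_v$ of $T$ satisfies
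$$p_v(0)=\varsigma^{-1}\phi(\mu/\varsigma)+O(1),\qquad \sup p_v=O(\sqrt N),\qquad \sup|p_v'|=O(N).\tag{16}$$
Together with (15), this gives, on the restricted range,
$$\int p_v(0)\,dv\to\frac{\phi(z)}{2z}.\tag{17}$$
The bound on $p_v$ and Lemma 1(a) also allow us to ignore the $O(n^{-3})$ terms coming from $j\notin I$.

*The leading term.* Size-biasing $\xi_j$ adds to it an independent standard exponential variable $\xi'$. Hence, by (16),
$$E[(\xi_j-1)\mathbf 1\{T>0\}]=P\{T+c_j\xi'>0\}-P\{T>0\}=c_j\{p_v(0)+O(1)\}.\tag{18}$$
Adding $c_k\xi'$ changes the sign of $T$ with probability $O(n^{-1/4})$. The variable $\Lambda_k$ does not involve $\xi_k$, and $|\Lambda_k|\le n^{-1/5}$ with overwhelming probability. So
$$E[\xi_k\Lambda_k\mathbf 1\{T>0\}]=E[\Lambda_k\mathbf 1\{T>0\}]+O(n^{-9/20}),$$
and likewise for $k'$. Since $r_{k'j}-r_{kj}=O(1/N)$, Lemma 1(b) and (18) show that the integrand of (14) may be replaced by
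$$p_v(0)\Big\{c_k-c_{k'}+\sum_{j\in I}(r_{k'j}-r_{kj})c_j\Big\}+O(n^{-9/20}).$$
The remainder integrates to $o(n^{-1/2})$.

The part of $r_{k'j}-r_{kj}$ involving $f'(0)$ does not depend on $j$. It disappears in the limit because $\int\psi=0$. Multiplied by $N$, the expression in braces therefore tends to
$$\psi(-z)-\psi(z)-\frac z2\int\{\operatorname{sgn}(u-z)+\operatorname{sgn}(u+z)\}\psi(u)\,du=2\big[\phi(0)-\phi(2z)+z\{\Phi(2z)-\tfrac12\}\big].$$
Combining this with (17) and $N=\sqrt n/2$ proves (ii). ∥

## 5 Brief Review of Related Work

The closest earlier work is [16], where the coverage of $\Gamma_{12}$ and $\Gamma_{13}$ is studied by simulation. Coverage expansions are available for bootstrap quantile intervals [5, 12] and for interpolated or fractional order statistics [1, 7]. Paul and Kuchibhotla [15] analyze the width of the sign interval. These studies do not choose ranks to minimize observed length, and we know of no earlier coverage asymptotics for a median region chosen in that way.

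Selection by length has been studied for sets meant to hold a given fraction of the population. Frey [6] treats the undercoverage of shortest order-statistic prediction intervals. Cube-root rates for shortest intervals and level sets go back to Chernoff [3]; see also [2, 10]. Lemma 5 is an argument of this familiar kind. For $m=1$, the factor $4/3$ corresponds to a known relation for Brownian motion with parabolic drift [13, eq. (1.8)].

The size-biasing in Lemma 1 is the classical inspection paradox. The quantity $\Pi(h)$ is the upward truncated variation of a random walk, which Łochowski and Miłoś [14] study for diffusions. The rate $\mu/(e^{2\mu h/s^2}-1)$ in Lemma 6 is the known overflow rate of Brownian motion regulated at two barriers [11]. That lemma adapts it to a walk with varying drift, and obtains concentration from the inequality of Efron and Stein [4].

## 6 Illustration at the 95% Level

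Table 1 evaluates the leading terms of Theorems 2, 3 and 8 for $\alpha=0.05$. In Theorem 2 this corresponds to $\lambda\approx19.3$. The entries come from the asymptotic formulas and are not simulation results.

**Table 1.** Leading term of the deficit at nominal level 95%.

| Region | Selection rule | Deficit |
|---|---|---|
| $\Gamma_{13}$ | smoothed spacings | $0.082\,n^{-1/2}$ |
| $\hat\Gamma_1$ | shortest interval | $0.124\,n^{-1/3}$ |
| $\hat\Gamma_m$, $1\ll m\ll\sqrt n$ | shortest with at most $m$ pieces | $0.22\,(m^2/n)^{1/3}$ |
| $\Gamma_{12}$ | raw spacings, any number of pieces | $0.065$ |

At $n=1000$, the leading terms correspond to coverage of about 94.7% for $\Gamma_{13}$, 93.8% for the shortest interval, and 88.5% for $\Gamma_{12}$. This is consistent with the simulations of [16], in which $\Gamma_{13}$ was mildly liberal and $\Gamma_{12}$ undercovered seriously. Those simulations sometimes found $\Gamma_{13}$ conservative for Cauchy errors. Theorem 8(ii) shows that this cannot persist for large $n$.

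## 7 Concluding Remarks

For a smooth density, the number of pieces controls the harm done by selecting the shortest region. The deficit starts at order $n^{-1/3}$ for an interval, grows like $m^{2/3}$, and stops vanishing once $m$ reaches order $\sqrt n$. In both regimes where we have sharp constants, the sign interval achieves the same saving with three quarters of the loss in coverage.

Some questions remain. For fixed $m\ge2$ and for $m\asymp\sqrt n$, we have found the order of the deficit but not its constant. The asymptotic results also hold for fixed $F$, and Theorem 8(i) shows that the expansion for $\Gamma_{13}$ is not uniform over $\mathfrak F_{c,0}$. To guarantee level $1-\alpha$ over that whole class, $\Gamma_{13}$ must be run at nominal level at least $1-\alpha/2$, and that level suffices.
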